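# On the Limits of the Scaling Law for Compressive Sensing at Low Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sparsity is a fraction $1-\varpi$ of the weak threshold, $\ell_1$ minimization with Gaussian measurements is weakly robust with parameter $C=1/\sqrt{1-\varpi}$. This is the scaling law of Xu and Tang. We determine how far a different measurement matrix can improve it, when $\delta=m/n$ is small and the sparsity $k$ is below a small, $\delta$-dependent multiple of $n$. Require $C$ to be valid for all but a small fraction $\epsilon$ of the signed supports, and call $(1-\varpi)C^2$ the gain. We prove a sum rule: for every matrix, the excess of the gain over $1+7\epsilon$, summed over the octaves of $k$ in this range, is $O_\epsilon(\log(1/\delta))$. Conversely, a total of this order can be distributed among the octaves at will. In particular, a matrix tuned to one such sparsity beats the law by a factor of order $\sqrt{\log(1/\delta)}$. An improvement valid for all $\varpi$ near $1$ is limited to a factor $1+o(1)$ as $\delta\to0$.

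## I. Introduction

In compressive sensing, a nearly sparse vector $x\in\mathbb R^n$ is estimated from $m=\delta n$ linear measurements $Ax$. The standard estimate $\hat x$ is a solution of
$$\min_{Az=Ax}\|z\|_1 .$$
For i.i.d. Gaussian $A$, this program recovers a typical $k$-sparse vector when $k/n$ is below the weak threshold $\mu_W(\delta)$ [2]. Donoho and Tanner [3] proved that
$$\mu_W(\delta)=(1+o(1))\frac{\delta}{2L}\quad\text{as }\delta\to0,\qquad L:=\ln(1/\delta). \tag{1}$$

Below the threshold, recovery is also stable. Fix a set $K$ of size $k$, a subvector $x_K$, and $C>1$. *Weak robustness* [1], [4] means that, for every choice of the remaining entries $x_{\overline K}$,
$$\|x_K\|_1-\|\hat x_K\|_1\le\frac{2}{C-1}\|x_{\overline K}\|_1,\qquad \|(x-\hat x)_{\overline K}\|_1\le\frac{2C}{C-1}\|x_{\overline K}\|_1. \tag{2}$$
Xu and Tang [1] showed that, at $k=(1-\varpi)\mu_Wn$, a Gaussian matrix achieves $C=1/\sqrt{1-\varpi}$ with high probability; see also [5, Theorem 5.2]. A single ensemble therefore supplies a whole curve of guarantees, one for each $\varpi$.

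In this paper we ask which curves can be obtained from other matrices. For small $\delta$ and $k\le\mu_0n$, where $\mu_0>0$ does not depend on $n$, we show that every matrix has a budget of order $L$ for exceeding the scaling law. The budget can be spent at one sparsity or divided among several. It does not grow with $n$, although the number of octaves of $k$ does. Thus, for $\lambda$ bounded away from $1$ and a small enough failure probability, the parameter $C$ can be multiplied by $\lambda$ on about $L/\lambda^2$ octaves, and on no more.

The closest earlier bound that we know is due to Nelson, Nguyen and Woodruff [6]. They proved that recovery of all signals with $\ell_1$ approximation factor $1+1/C$ needs $m=\Omega(C^2k+Ck\log(n/(Ck)))$. Their proof of the first term, which extends an argument of Gluskin, projects a random sign pattern onto the null space. It applies to weak robustness as well, and bounds the gain by $O(L)$ at each $k$ separately. We show that this bound is attained in our range, and that the same bound holds for the *sum* of the excess gains. Our null vector is a nonlinear modification of theirs.

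Several of our tools are borrowed. The converse uses an energy decrement in the style of Frieze and Kannan [7], Riesz products, and entrywise powers of a Gram matrix, which Alon [8] used for rank bounds. The construction uses the Reed–Solomon matrices of Kautz and Singleton [9] and DeVore [10]. Geometrically shrinking levels of hashing appear in [11], and hash families are combined with small sensing matrices in [12]. Price [13] removed the logarithm from the number of measurements when the decoder knows $K$ and the signal is independent of the matrix. In (2), the decoder does not know $K$, and $x_{\overline K}$ may depend on the matrix.

Sections II and III give the notation and the model, and Section IV states the main results. Sections V–VII prove the converse. Section VIII gives the construction.

## II. Basic Definitions

For a matrix $M$, we write $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. The largest $\ell_1$ norm of a row or column of $M$ is denoted by $\|M\|_\Sigma$. This norm is submultiplicative and invariant under transposition.

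The entrywise product is $M\circ M'$. By Schur's theorem, it is positive semidefinite when both factors are. We put $t_+=\max(t,0)$.

A *$k$-pattern* is a vector $\xi\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries. Its support is denoted by $K$, and $\mu=k/n$.

## III. Signal Model and Problem Description

The matrix $A$ is any real matrix with $n$ columns and at most $\delta n$ rows. The set $K$ and the signs of $x_K$ are uniformly random. The nonzero amplitudes on $K$, and all entries outside $K$, are arbitrary.

By [1, Theorem 1], the guarantee (2) is equivalent to
$$\|x_K+w_K\|_1+\|w_{\overline K}\|_1/C\ge\|x_K\|_1\qquad\text{for all }w\in\ker A.$$
By convexity it suffices to test small $w$. The condition then takes the following form, with $\xi$ the sign pattern of $x_K$.

**Definition 1.** A pattern $\xi$ is *$C$-robust* for $A$ if
$$C\langle\xi,w\rangle\le\|w_{\overline K}\|_1\qquad\text{for all }w\in\ker A. \tag{3}$$

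Throughout the paper we fix a tolerance $0<\epsilon\le1/10$.

**Definition 2.** Let $C_A(k)$ be the supremum of the $C\ge0$ for which at least a fraction $1-\epsilon$ of the $k$-patterns are $C$-robust. The *gain* of $A$ at sparsity $k$ is
$$\Gamma_A(k)=\frac{k\,C_A(k)^2}{\mu_W(\delta)\,n}.$$

If $k=(1-\varpi)\mu_Wn$, then $\Gamma_A(k)=(1-\varpi)C_A(k)^2$, so the scaling law corresponds to gain $1$. Our problem is to describe the achievable functions $\Gamma_A$.

## IV. The Sum Rule for Compressive Sensing Stability

The next two theorems involve positive constants $\delta_0,c_1,c_2$, which depend only on $\epsilon$, and a positive constant $\mu_0$, which depends only on $\epsilon$ and $\delta$. The *octaves* are the nonempty sets among
$$I_\nu=\{k\in\mathbb Z:\ 2^\nu\le k<2^{\nu+1},\ k\le\mu_0n\},\qquad \nu=0,1,2,\dots$$

**Theorem 1 (Sum Rule).** *Let $\delta\le\delta_0$. For every $n$ and every matrix $A$ with $n$ columns and at most $\delta n$ rows,*
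$$\sum_\nu\ \max_{k\in I_\nu}\big(\Gamma_A(k)-1-7\epsilon\big)_+\ \le\ c_1\ln(1/\delta).$$

**Theorem 2 (Achievability).** *Let $\delta\le\delta_0$, and let $\gamma_\nu\ge0$ satisfy $\sum_\nu\gamma_\nu\le c_2\ln(1/\delta)$. For every $n\ge1/\mu_0$, there is a matrix $A$ with $n$ columns and at most $\delta n$ rows such that*
$$\Gamma_A(k)\ge\max\{1-7\epsilon,\ \gamma_\nu\}\qquad\text{for every }\nu\text{ and every }k\in I_\nu.$$

For example, let $\lambda^2\ge1+8\epsilon$. A matrix can reach $C=\lambda/\sqrt{1-\varpi}$ throughout any $\lfloor c_2L/\lambda^2\rfloor$ prescribed octaves. No matrix reaches it in more than $c_1L/(\lambda^2-1-7\epsilon)=O_\epsilon(L/\lambda^2)$ octaves.

The sum rule also shows that the numerator $1$ in the scaling law is optimal among all ensembles as $\delta\to0$.

**Corollary 1.** *Fix $\delta\le\delta_0$ and $\lambda>0$. Let $A_n$ be any random matrices with $n$ columns and at most $\delta n$ rows. Suppose that, for each $\varpi$ in a sequence increasing to $1$, an independent uniform $\lfloor(1-\varpi)\mu_Wn\rfloor$-pattern is $\lambda/\sqrt{1-\varpi}$-robust for $A_n$ with probability tending to one. Then $\lambda^2\le1+7\epsilon$.*

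*Proof.* Choose $N$ terms of the sequence for which the numbers $(1-\varpi)\mu_W$ are below $\mu_0$ and differ by factors of at least $4$. For large $n$, the corresponding sparsities lie in distinct octaves. By Markov's inequality, some realization of $A_n$ has gain at least $\lambda^2-o(1)$ at all of them. Theorem 1 gives $N(\lambda^2-1-7\epsilon)\le c_1L$, and $N$ is arbitrary. ∎

For fixed $\delta$, the restriction $k\le\mu_0n$ omits a number of octaves that is bounded in $n$. The value of $\mu_0$ given by the proof is, however, doubly exponentially small in $1/\delta$. We make no claim about the limit $\varpi\to0$, where [1] applies the law to reweighted $\ell_1$ minimization.

The idea of the converse is as follows. Let $P$ be the orthogonal projection onto the row space of $A$. Testing (3) on $\xi-P\xi$ gives $C=O(\sqrt{\delta n/k})$, as in [6]. We try to replace each entry of $P\xi$ by a polynomial with the same linear part and a mean absolute value smaller by a factor $\sqrt{2L}$. Step 1 ensures that the added nonlinear terms lie almost in the null space. Step 2 builds the null vector. Step 3 shows that each coordinate can obstruct the replacement on only a few octaves.

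In the proofs we use
$$\eta=L^{-4},\qquad \Lambda=\eta^3/\delta=e^L/L^{12},$$
and we take $\delta_0$ small enough that $\delta+\eta^3\le\eta\le10^{-2}$.

## V. Removing Local Correlations, Step 1 of the Converse

An arbitrary matrix may have clusters of nearly parallel columns, within which the nonlinear terms would add coherently. We remove this effect with a matrix $W$ that is close to the identity and has bounded row and column sums.

Let $\mathcal Y$ be the set of symmetric $n\times n$ matrices $Y$ with
$$0\preceq Y\preceq I,\qquad \operatorname{tr}Y\le\delta n,\qquad\|Y\|_\Sigma\le(\eta\delta)^{-2}.$$

**Lemma 1.** *There is a number $d\ge1$, depending only on $\delta$, such that for every orthogonal projection $P$ of rank at most $\delta n$ there are $n\times n$ matrices $W,B$ with the following properties:*

(a) $\|W\|_\Sigma\le d$ *and* $\|I-W\|_F^2\le2\eta n$;

(b) $\|B\|\le1$, $\|B\|_F^2\le\delta n$ *and* $\|P(W-B)\|_F^2\le\eta\delta n$;

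(c) $\operatorname{tr}(YBB^T)\le\delta^2n/\eta^2$ *for every* $Y\in\mathcal Y$.

*Proof.* Start from $W=I$, and write $X=W^TPW$. Whenever there is a $Y\in\mathcal Y$ such that
$$\operatorname{tr}(ZX)>\delta^2n/\eta,\qquad\text{where } Z=W^TYW, \tag{4}$$
replace $W$ by $W(I-Z)$.

If $\|W\|\le1$, then $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le\delta n$. Each step therefore preserves $\|W\|\le1$ and lowers $\operatorname{tr}W$ by at most $\delta n$. Since $(I-Z)^2\preceq I-Z$, each step lowers $\operatorname{tr}X$ by more than $\delta^2n/\eta$. Initially $\operatorname{tr}X\le\delta n$, so the process stops after at most $\eta/\delta$ steps.

At the end, $\operatorname{tr}W\ge(1-\eta)n$, and hence
$$\|I-W\|_F^2\le2n-2\operatorname{tr}W\le2\eta n.$$
A step takes $s=\|W\|_\Sigma$ to at most $s+(\eta\delta)^{-2}s^3$. This proves (a).

For the final $W$, set $D=X(X+\eta I)^{-1}$ and $B=WD$. Then $B$ is a contraction of rank at most $\delta n$. Using $s/(s+\eta)^2\le1/\eta$ for the at most $\delta n$ nonzero eigenvalues $s$ of $X$, we get
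$$\|P(W-B)\|_F^2=\eta^2\operatorname{tr}\big(X(X+\eta I)^{-2}\big)\le\eta\delta n.$$
This proves (b). The same scalar inequality gives $D^2\preceq X/\eta$. Since (4) now fails for every $Y\in\mathcal Y$,
$$\operatorname{tr}(YBB^T)=\operatorname{tr}(ZD^2)\le\operatorname{tr}(ZX)/\eta\le\delta^2n/\eta^2.\qquad∎$$

Write the $l$-th row of $B$ as $\sigma_lb_l$, with $\sigma_l\ge0$ and $\|b_l\|_2=1$. Put $\pi_l=\sigma_l^2/(\delta n)$, so that $\sum_l\pi_l\le1$. None of these objects depends on $k$, which is what will allow us to sum over octaves.

## VI. A Null Vector of Small $\ell_1$ Norm, Step 2 of the Converse

Fix $k$. Let $N_1,\dots,N_k$ be uniform indices in $\{1,\dots,n\}$ and let $s_1,\dots,s_k$ be uniform signs, all independent. The vector $\zeta=\sum_js_je_{N_j}$ satisfies $\mathbb E\zeta\zeta^T=\mu I$. For a unit vector $b$ and $1\le r\le k$, define
$$y_j=\frac{s_j\,b(N_j)}{\sqrt\mu},\qquad U_r(b)=\sqrt{r!}\sum_{j_1<\dots<j_r}y_{j_1}\cdots y_{j_r}.$$
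The $y_j$ are independent and symmetric, with variance $1/k$, and $U_1(b)=\langle b,\zeta\rangle/\sqrt\mu$. By independence, $\mathbb E\,U_r(b)U_{r'}(b')=0$ for $r\ne r'$, and
$$\mathbb E\,U_r(b)U_r(b')=p_r\langle b,b'\rangle^r,\qquad p_r=r!\binom kr k^{-r}\le1. \tag{5}$$

**Definition 3.** Let $\theta_k(b)$ be the minimum of
$$\mathbb E\Big|U_1(b)+\sum_{3\le r\le k}f_rU_r(b)\Big|$$
over real coefficients with $\sum_rf_r^2\le\Lambda$. Put $\Theta_k=\big(\sum_l\pi_l\,\theta_k(b_l)^2\big)^{1/2}$.

Taking all $f_r=0$ shows that $\theta_k(b)\le1$.

**Lemma 2.** *If $k/n\le\eta\delta/d^2$, then*
$$(1-\epsilon-5\sqrt\eta)\,C_A(k)\le\sqrt{\delta n/k}\,\big(\Theta_k+4\sqrt\eta\big).$$

*Proof.* If $\sigma_l^2\ge\eta\delta$, let $(f_{lr})_r$ attain the minimum for $b_l$. Otherwise put $f_{lr}=0$. Define
$$z'_l=\sqrt\mu\,\sigma_l\sum_{r\ge3}f_{lr}U_r(b_l),\qquad z=B\zeta+z',\qquad v=W\zeta-z,\qquad w=v-Pv.$$
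Then $w\in\ker A$.

*The correction $Pv$ is small.* Put $G=BB^T$, $\rho_{ll'}=\langle b_l,b_{l'}\rangle$, and
$$H_{ll'}=\frac1\Lambda\sum_{r\ge3}p_rf_{lr}f_{l'r}\,\rho_{ll'}^{\,r-1},\qquad Y=P\circ H.$$
By (5), $\mathbb Ez'_lz'_{l'}=\mu\Lambda\,G_{ll'}H_{ll'}$.

We check that $Y\in\mathcal Y$. Schur's theorem gives $H\succeq0$, and $H_{ll}\le1$. Applying Schur's theorem to $P$ and to $I-P$ gives $0\preceq Y\preceq I\circ H\preceq I$. Also $\operatorname{tr}Y\le\operatorname{tr}P\le\delta n$. The entry $H_{ll'}$ vanishes unless both $\sigma_l^2$ and $\sigma_{l'}^2$ are at least $\eta\delta$. In that case, Cauchy–Schwarz gives
$$|Y_{ll'}|\le|H_{ll'}|\le\rho_{ll'}^2\le G_{ll'}^2/(\eta\delta)^2.$$
As $\sum_{l'}G_{ll'}^2\le\|G\|^2\le1$, we conclude that $Y\in\mathcal Y$.

Lemma 1(c) now yields
$$\mathbb E\|Pz'\|_2^2=\mu\Lambda\operatorname{tr}(YG)\le\eta\delta k.$$
In $Pv=P(W-B)\zeta-Pz'$, the two terms are uncorrelated. By Lemma 1(b),
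$$\mathbb E\|Pv\|_2^2\le2\eta\delta k. \tag{6}$$

*The vector $w$ has small $\ell_1$ norm.* The assumption on $k$ gives $\|W\zeta\|_1\le dk\le\sqrt{\eta\delta nk}$. By (6), $\mathbb E\|Pv\|_1\le\sqrt{2\eta\delta nk}$. Separating the rows with $\sigma_l^2<\eta\delta$ and using Cauchy–Schwarz,
$$\mathbb E\|z\|_1\le\sqrt\mu\Big(\sum_l\sigma_l\theta_k(b_l)+n\sqrt{\eta\delta}\Big)\le\sqrt{\delta nk}\,(\Theta_k+\sqrt\eta).$$
Together, these estimates give
$$\mathbb E\|w\|_1\le\sqrt{\delta nk}\,(\Theta_k+4\sqrt\eta). \tag{7}$$

*The vector $w$ is close to a uniform pattern.* For $j=1,\dots,k$ in order, let $N'_j=N_j$ if this index is not among $N'_1,\dots,N'_{j-1}$. Otherwise, choose $N'_j$ uniformly among the unused indices. Then $\xi=\sum_js_je_{N'_j}$ is a uniform $k$-pattern. Since the signs are independent of the indices,
$$\mathbb E\|\zeta-\xi\|_2^2=2\sum_j\frac{j-1}n\le\eta k.$$
Moreover, $\mathbb E\|(W-I)\zeta\|_2^2\le2\eta k$ and $\mathbb E\|z\|_2^2\le\delta(1+\Lambda)k\le\eta k$. With (6), the triangle inequality gives $\mathbb E\|w-\xi\|_2\le5\sqrt{\eta k}$.

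Suppose that $\xi$ is $C$-robust with probability at least $1-\epsilon$. On that event,
$$\|w\|_1\ge C\langle\xi,w\rangle\ge C\big(k-\sqrt k\,\|w-\xi\|_2\big).$$
Hence $\mathbb E\|w\|_1\ge Ck(1-\epsilon-5\sqrt\eta)$. Comparison with (7) finishes the proof. ∎

## VII. Summing over the Octaves, Step 3 of the Converse

It remains to bound $\theta_k(b)$ for a single unit vector $b$. Let $b^*_1\ge b^*_2\ge\cdots$ be the magnitudes of its entries, and define
$$\omega_k(b)=\sqrt\mu\sum_{l\le\lceil1/\mu\rceil}b_l^*.$$
We first show that this quantity is square summable over the octaves. We then show that it is the only obstruction to the factor $\sqrt{2L}$.

**Lemma 3.** *For every unit vector $b$, we have $\sum_\nu\max_{k\in I_\nu}\omega_k(b)^2\le20$.*

*Proof.* Put $J=\lceil1/\mu\rceil\le2/\mu$. By Cauchy–Schwarz,
$$\omega_k(b)^2\le\mu\Big(\sum_{l\le J}l^{-1/2}\Big)\Big(\sum_{l\le J}l^{1/2}(b_l^*)^2\Big)\le2\sqrt2\sum_{l:\ \mu l\le2}\sqrt{\mu l}\,(b^*_l)^2.$$
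Choose one $k_\nu$ from each octave. For a fixed $l$, the sum of $\sqrt{k_\nu l/n}$ over those $\nu$ with $k_\nu l/n\le2$ is at most $2\sum_{s\ge0}2^{-s/2}<7$. Summing over $l$ gives the bound $14\sqrt2<20$. ∎

**Lemma 4.** *There is a $\kappa>0$, depending only on $\epsilon$, such that for $\delta\le\delta_0$, all $k\le n$ and all unit vectors $b$,*
$$\theta_k(b)\le(1+\epsilon)\max\Big\{\frac1{\sqrt{2(1-\epsilon)L}},\ \frac{\omega_k(b)}\kappa\Big\}.$$

*Proof.* Write $\omega=\omega_k(b)$, and let $1/t$ be the maximum on the right. Since $\theta_k(b)\le1$, we may assume that $t\ge1$. Thus
$$t^2\le2(1-\epsilon)L,\qquad \omega\le t\omega\le\kappa.$$
Let $a=1-\epsilon$, and let $u\sim N(0,a)$ be an auxiliary variable. We write $\mathbb E_u$ for the average over $u$, and $i=\sqrt{-1}$. Define
$$\Pi(\alpha)=\prod_{j=1}^k(1+\alpha y_j),\qquad F=\frac1{2t}\,\mathbb E_u\big[\Pi(t+iu)-\Pi(-t-iu)\big].$$
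The imaginary shift nearly halves the exponent in the next estimate, which is needed for the sharp constant.

*The coefficients of $F$.* The moments $m_r=\mathbb E_u(t+iu)^r$ are real, and $m_1=t$. Expanding the products gives
$$F=U_1(b)+\sum_{3\le r\le k,\ r\text{ odd}}\frac{m_r}{t\sqrt{r!}}\,U_r(b).$$
Let $u'$ be an independent copy of $u$. Two Gaussian integrations give
$$\sum_{r\ge0}\frac{m_r^2}{r!}=\mathbb E_{u,u'}\,e^{(t+iu)(t+iu')}=\frac{e^{t^2/(1+a)}}{\sqrt{1-a^2}},$$
where $a<1$ ensures absolute convergence. The exponent is at most $\frac{2-2\epsilon}{2-\epsilon}L$, so the right side is at most $\Lambda$ when $\delta_0$ is small. Therefore $F$ is allowed in Definition 3.

By the symmetry of the $y_j$, it now suffices to prove that
$$\mathbb E\,\big|\mathbb E_u\Pi(t+iu)\big|\le1+o(1)\qquad\text{as }\kappa\to0, \tag{8}$$
uniformly over $n,k,b$ and $t\ge1$ with $t\omega\le\kappa$. Consider any sequence of such parameters with $\kappa\to0$. Put $\beta=2/(1+a)$. We may assume that $1/(1-\kappa)\le\beta$. Since $a\beta<1$, the function $e^{\beta u^2/2+|u|}$ has finite expectation.

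*Removing the large entries.* Write $y_j=y_j'+y_j''$. Here $y_j''=y_j$ if $N_j$ is one of the $\lceil1/\mu\rceil$ coordinates of $b$ largest in magnitude, and $y_j''=0$ otherwise. Both parts are symmetric, and the definition of $\omega$ gives
$$|y_j'|\le\omega,\qquad\mathbb E|y_j''|=\omega/k.$$
Let $\Pi'(\alpha)=\prod_j(1+\alpha y'_j)$, and take $\alpha=t+iu$. Since $1+ty_j'\ge1/\beta$,
$$|1+\alpha y'_j|\le1+ty'_j+\tfrac12\beta u^2(y'_j)^2.$$
Thus $M=\mathbb E|1+\alpha y_j'|$ lies between $1$ and $1+\beta u^2/(2k)$. Expanding $\Pi$ in the $y_j''$ and using independence,
$$\mathbb E|\Pi(\alpha)-\Pi'(\alpha)|\le\Big(M+\frac{|\alpha|\omega}k\Big)^k-M^k\le e^{\beta u^2/2}\big(e^{\kappa(1+|u|)}-1\big).$$
The average of this bound over $u$ tends to zero by dominated convergence. It remains to prove (8) for $\Pi'$.

*Changing the measure.* The variable $\Pi'(t)$ is positive and has mean one. Let $Q$ be the probability measure with this density. Under $Q$, the variables $\tilde y_j=y'_j/(1+ty'_j)$ are i.i.d., and $|\tilde y_j|\le2\kappa$. Put $S=\sum_j\tilde y_j$ and $T=\sum_j\tilde y_j^2$. Then
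$$\bar T:=\mathbb E_QT=k\,\mathbb E\frac{(y_1')^2}{1+ty_1'}\le\beta,\qquad \operatorname{Var}_QT\le4\kappa^2\beta.$$
We compare
$$R(u)=\frac{\Pi'(t+iu)}{\Pi'(t)}=\prod_j(1+iu\tilde y_j)\qquad\text{with}\qquad R_0(u)=e^{iuS+u^2\bar T/2}.$$
For fixed $u$ and small $\kappa$, Taylor's formula gives
$$R(u)=\exp\big(iuS+u^2T/2+O(\kappa|u|^3T)\big).$$
Hence $R(u)-R_0(u)\to0$ in $Q$-probability. Both $\mathbb E_Q|R(u)|^2=(1+u^2\bar T/k)^k$ and $|R_0(u)|^2$ are at most $e^{\beta u^2}$. It follows that $\mathbb E_Q|R(u)-R_0(u)|$ tends to zero and is bounded by $2e^{\beta u^2/2}$. Its average over $u$ therefore tends to zero.

Finally, $\mathbb E_uR_0(u)$ is positive, because $a\bar T<1$ makes it the Fourier transform of a centered Gaussian function. The variable $\mathbb E_uR(u)$ is real and has $Q$-mean one. For real $X$ and $X_0\ge0$ we have $|X|\le X+2|X-X_0|$. Consequently,
$$\mathbb E|\mathbb E_u\Pi'(t+iu)|=\mathbb E_Q|\mathbb E_uR(u)|\le1+2\,\mathbb E_u\mathbb E_Q|R(u)-R_0(u)|=1+o(1).$$
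This proves (8). Choose $\kappa$ so that the error in (8) is at most $\epsilon$. ∎

*Proof of Theorem 1.* Take $\mu_0\le\eta\delta/d^2$, and put
$$\Omega_\nu=\sum_l\pi_l\max_{k\in I_\nu}\omega_k(b_l)^2.$$
By Lemma 3, $\sum_\nu\Omega_\nu\le20$. By Lemma 4, every $k\in I_\nu$ satisfies
$$\Theta_k^2\le\frac{(1+\epsilon)^2}{2(1-\epsilon)L}\Big(1+\frac{2L\Omega_\nu}{\kappa^2}\Big).$$
Insert this into Lemma 2, and use (1) and $\sqrt\eta=L^{-2}$. We obtain
$$\Gamma_A(k)\le(1+o(1))\frac{(1+\epsilon)^2}{(1-\epsilon)^3}\Big(1+\frac{2L\Omega_\nu}{\kappa^2}\Big),$$
where the $o(1)$ term tends to zero with $\delta$, uniformly in $A,n,k$.

For $\epsilon\le1/10$ we have $(1+\epsilon)^2/(1-\epsilon)^3\le1+6.6\epsilon$. So, for small $\delta_0$,
$$\Gamma_A(k)\le1+7\epsilon+4L\Omega_\nu/\kappa^2 .$$
Summing over $\nu$ proves the theorem with $c_1=80/\kappa^2$. ∎

## VIII. Matrices That Beat the Scaling Law

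Lemma 4 suggests how to gain at sparsity $k$: the measurements should be concentrated on blocks of about $n/k$ coordinates. A random support puts few elements in a typical block, and we can afford to control these elements individually. Elements of overfull blocks are passed to larger blocks.

**Theorem 3.** *There is an absolute constant $c_3$ with the following property. If $1\le k\le n\le kC^4$ and $C\ge 1$, there is an explicit zero-one matrix $A$ with $n$ columns and at most $c_3C^2k/\epsilon$ rows such that, for each $k'\le k$, all but a fraction $\epsilon/k$ of the $k'$-element sets $K$ satisfy*
$$C\|w_K\|_1\le\|w_{\overline K}\|_1\qquad\text{for all }w\in\ker A. \tag{9}$$

*Proof.* If $n<32k/\epsilon$, take the identity matrix. Otherwise, choose powers of two $N$ and $b$ with
$$n\le N<2n,\qquad \frac{\epsilon n}{64k}<b\le\frac{\epsilon n}{32k}.$$
Write $N=2^hb$, so that $32k/\epsilon\le2^h<128k/\epsilon$. We build a matrix with $N$ columns and keep the first $n$.

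*The matrix.* For $j=0,\dots,h$, divide $\{1,\dots,N\}$ into consecutive intervals of length $2^jb$. These intervals form level $j$ of a binary tree. Choose a prime $q_j$ between $40C2^{j/4}$ and $80C2^{j/4}$.

Since $q_j^4\ge2^jb$, we can give the coordinates of each level-$j$ interval $I$ distinct polynomials of degree at most $3$ over $\mathbb F_{q_j}$. For each such $I$ and each point of $\mathbb F_{q_j}^2$, include the row that sums the coordinates in $I$ whose graphs pass through that point. The total number of rows is
$$\sum_j2^{h-j}q_j^2\le6400\,C^2\,2^h\sum_{j\ge0}2^{-j/2}\le c_3C^2k/\epsilon.$$

Let $w\in\ker A$, extended by zeros to $N$ coordinates, and let $l\in I$. Add the $q_j$ equations of $I$ that contain $w_l$. Two distinct graphs share at most three points, so
$$|w_l|\le\frac3{q_j}\|w_I\|_1. \tag{10}$$

Call $K$ *assignable* if its elements can be assigned to distinct intervals of the tree, each element to an interval containing it. The intervals of one level are disjoint. For assignable $K$, (10) therefore gives
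$$\|w_K\|_1\le\sum_j\frac3{q_j}\|w\|_1\le\frac{3\|w\|_1}{40C(1-2^{-1/4})}\le\frac{\|w\|_1}{2C}.$$
As $C\ge1$, this implies (9).

*Most sets are assignable.* First let $K'$ contain each element of $\{1,\dots,N\}$ independently with probability $2k/n$. Each leaf receives its elements of $K'$. Working upwards, each interval keeps one received element, if there is one, and passes the others on.

Let $T_j$ be the number of elements passed on by a level-$j$ interval. Then $T_{j+1}$ is distributed as $(T_j+T'_j-1)_+$, where $T'_j$ is an independent copy of $T_j$. This is the recursion of Derrida and Retaux [14], for which we need only an elementary estimate.

Put $u_j=\mathbb E\,6^{T_j}-1$. For integers $s\ge0$ we have $6^{(s-1)_+}-1\le(6^s-1)/6$. Thus
$$u_0\le(1+10k/n)^b-1\le1,\qquad u_{j+1}\le\frac{(1+u_j)^2-1}6\le\frac{u_j}2,$$
where the last inequality follows by induction. The root therefore passes on an element with probability at most $u_h\le2^{-h}$. If it passes on nothing, $K'$ is assignable.

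The size of $K'\cap\{1,\dots,n\}$ is binomial with mean and median $2k$, so it is at least $k$ with probability at least $1/2$. Conditionally on this event, a random $k'$-subset of $K'\cap\{1,\dots,n\}$ is a uniform $k'$-subset of $\{1,\dots,n\}$. Subsets of assignable sets are assignable. The fraction of unassignable $k'$-sets is therefore at most $2^{1-h}\le\epsilon/k$. ∎

For the remaining octaves we use a Gaussian block. We need its guarantee for all $k$, including $k=o(n)$, so we repeat the standard width calculation of [16]. It rests on Gordon's theorem [15], in the form of [16, Corollary 3.3]:

> Let $\mathcal D$ be a closed cone, let $g\sim N(0,I_n)$, and put $\mathsf w=\mathbb E\max\{\langle g,w\rangle:w\in\mathcal D,\ \|w\|_2=1\}$. If $\mathsf w\le\sqrt{m-1}$, the null space of an $m\times n$ Gaussian matrix meets $\mathcal D\setminus\{0\}$ with probability at most $\exp(-(\sqrt{m-1}-\mathsf w)^2/2)$.

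*Proof of Theorem 2.* Decrease $\mu_0$ so that $\mu_0\le\min\{\epsilon\delta,\mu_W^2/6\}$, and so that every $n\ge1/\mu_0$ satisfies $\epsilon\delta n\ge2$ and $ne^{-\epsilon^2\delta n/2}\le\epsilon$. Theorem 1 remains valid.

Fix $k\le\mu_0n$ and a $k$-pattern $\xi$. Put
$$C^2=(1-7\epsilon)\mu_Wn/k,\qquad\mathcal D=\{w:\ C\langle\xi,w\rangle\ge\|w_{\overline K}\|_1\}.$$
For a unit vector $w\in\mathcal D$ and $t>0$,
$$\langle g,w\rangle\le\langle g+tC\xi,w\rangle-t\|w_{\overline K}\|_1\le\Big(\|g_K+tC\xi_K\|_2^2+\sum_{l\notin K}(|g_l|-t)_+^2\Big)^{1/2}.$$
Take $t^2=2\ln(1/(\epsilon\delta))$, and use $\mathbb E(|g_l|-t)_+^2\le e^{-t^2/2}$. By (1), for small $\delta_0$,
$$\mathsf w^2\le k+kt^2C^2+ne^{-t^2/2}\le(1-4\epsilon)\delta n.$$
For a Gaussian matrix with $\lfloor(1-\epsilon)\delta n\rfloor$ rows, $\xi$ thus fails to be $C$-robust with probability at most $e^{-\epsilon^2\delta n/2}$. The expected sum over $k$ of the fractions of failing patterns is at most $\epsilon$. Some realization $A_0$ consequently has gain at least $1-7\epsilon$ at every $k\le\mu_0n$.

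For each octave with $\gamma_\nu>1-7\epsilon\ge3/10$, apply Theorem 3 with
$$k=2^{\nu+1},\qquad C^2=\gamma_\nu\mu_Wn/2^\nu.$$
The hypothesis $n\le kC^4$ follows from $2^\nu\le\mu_W^2n/6$. Since (9) implies (3) for every choice of signs, the resulting matrix has gain at least $\gamma_\nu$ throughout $I_\nu$. It has at most $2c_3\gamma_\nu\mu_Wn/\epsilon$ rows.

By (1), we may assume that $L\mu_W\le\delta$. With $c_2=\epsilon^2/(2c_3)$, these matrices then have at most $\epsilon\delta n$ rows in total. Stack them under $A_0$. The result has at most $\delta n$ rows. Its null space is contained in the null space of each block, so it inherits all their guarantees. ∎

## References

[1] W. Xu and A. Tang, "On the scaling law for compressive sensing and its applications," arXiv:1010.2236, 2010.

[2] D. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, vol. 35, 2006.

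[3] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] W. Xu and B. Hassibi, "Precise stability phase transitions for $\ell_1$ minimization: a unified geometric framework," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396, 2011.

[6] J. Nelson, H. L. Nguyen and D. P. Woodruff, "On deterministic sketching and streaming for sparse recovery and norm estimation," arXiv:1206.5725, 2012.

[7] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[8] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

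[9] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[10] R. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[11] A. Gilbert, Y. Li, E. Porat and M. Strauss, "Approximate sparse recovery: optimizing time and measurements," *SIAM J. Comput.*, vol. 41, 2012.

[12] C. Colbourn, D. Horsley and V. Syrotiuk, "Hierarchical recovery in compressive sensing," arXiv:1403.1835, 2014.

[13] E. Price, "Efficient sketches for the set query problem," *Proc. SODA*, 2011.

[14] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: a toy model," *J. Stat. Phys.*, vol. 156, 2014.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, vol. 1317, 1988.

[16] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.
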